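# Approximating Weighted 2-Correlation-Clustering and Unique Games on Every Graph: Nearly Tight Exponents under Non-Uniform ETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-cluster correlation clustering (2CC) has an approximation scheme when every pair of points carries advice of equal weight. We ask how long an approximation takes when weighted advice is confined to the edges of an arbitrary graph $G$.

Let $\tau_\varepsilon(G)$ be the largest treewidth of a minor of $G$ whose treewidth is at least $\varepsilon$ times its number of edges. For every $G$, and every $\varepsilon$ below an absolute constant, we give a deterministic $(1+\varepsilon)$-approximation in time $\exp(\tau_\varepsilon(G)\operatorname{polylog} s)$, where $s$ is the input length. It applies to weighted 2CC and to minimising the violated weight in any unique game.

Under a non-uniform Exponential Time Hypothesis, this exponent is optimal on every graph, up to polylogarithmic factors. We prove this for 2CC at each fixed small $\varepsilon$. For unique games with four values, and several constraints allowed per edge, we prove it for all small $\varepsilon$, down to exact optimisation.

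## 1 Introduction

In Two-Correlation-Clustering (2CC) we are told, of certain pairs of points, that they belong together or apart. We must form two clusters while overruling as little of this advice as possible. The pairs that carry advice form a graph, and this paper studies how that graph controls the time needed to approach the optimum.

### 1.1 The 2CC Problem

Fix a simple graph $G$ with $n\ge4$ vertices and at least one edge. An *instance on $G$ with $q$ values* is a set of constraints. Each constraint $e$ lies on an edge $uv$ of $G$, and has a positive integer weight $w_e$ and a permutation $\pi_e$ of the values. An edge may carry no constraint, or several.

An assignment $c$ satisfies $e$ if $c(v)=\pi_e(c(u))$. Its *cost* is the total weight of the constraints it violates, and the minimum cost is $\mathrm{cost}^*$.

This is the minimisation version of Unique Games. For $q=2$ it is weighted 2CC: the identity is a $+$ edge and the transposition is a $-$ edge. A *signed subgraph* of $G$ is a 2CC instance with unit weights and at most one constraint per edge.

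We write $s\ge\max(n,q)$ for the length of the input, including the accuracy $\varepsilon$. Logarithms are binary, and $\operatorname{polylog}$ denotes a power of the logarithm with an absolute constant exponent.

### 1.2 Related Work

For complete signed graphs, Bansal *et al.* [1] gave a 3-approximation. Giotis and Guruswami [2] gave a PTAS, which Karpinski and Schudy [3] made linear-time.

Our starting point is the paper of Coleman, Saunderson and Wirth [4]. Their algorithms read a clustering off a spanning tree and then improve it, either by moving vertices (PASTA-toss) or by flipping tree edges (PASTA-flip). They proved that PASTA-toss is a 2-approximation on complete graphs, and asked what can be achieved on general graphs.

On general graphs there is a polynomial-time $O(\sqrt{\log n})$-approximation [5], and a recent preprint [6] reports NP-hardness for every constant factor. Alev and Lau [7] obtain a factor $O(h)$ when $K_h$ is excluded as a minor. Planar instances of 2CC can be solved exactly [8].

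For *exact* constraint satisfaction, Grohe [9] and Marx [10] showed that treewidth governs the running time. Chandrasekaran *et al.* [11] proved a non-uniform hardness result of this kind for graphical models. For approximate *maximisation*, Romero *et al.* [12] give a broad sufficient condition for a PTAS. Such guarantees do not transfer to minimisation, where the optimum may be a tiny part of the total weight. We know of no earlier counterpart to Marx's theorem for approximate minimisation.

The closest algorithmic precedent is the planar sparsest cut algorithm of Cohen-Addad *et al.* [13]. It also tries many decompositions, so that a good solution crosses one of them rarely. It relies on planar duality, which is unavailable here.

### 1.3 Width at a Given Accuracy

**Definition 1** *For $0<\varepsilon\le1$, let*
$$\tau_\varepsilon(G)=\max\{\operatorname{tw}(H): H\text{ is a minor of }G,\ \operatorname{tw}(H)\ge\varepsilon|E(H)|\}.$$

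This is at least 1, and it rises to $\operatorname{tw}(G)$ as $\varepsilon$ falls to zero. For small $\varepsilon$, it is $\Theta(n)$ on bounded-degree expanders and $\Theta(\min(1/\varepsilon,\sqrt n))$ on square grids.

There is an absolute constant $\varepsilon_0>0$ such that the following hold for every $G$ and every $\varepsilon\le\varepsilon_0$. The hardness statements assume non-uniform ETH, as defined in Section 4.

- Every instance on $G$ can be $(1+\varepsilon)$-approximated in time $\exp(\tau_\varepsilon(G)\operatorname{polylog}s)$ (Theorem 1).
- For fixed $\varepsilon$, 2CC on the signed subgraphs of $G$ needs time $\exp(\Omega(\tau_\varepsilon(G)/\operatorname{polylog}n))/n^{O(1)}$ (Theorem 2).
- For weighted instances with four values, the same lower bound holds for every $\varepsilon\le\varepsilon_0$, however it depends on $n$ (Theorem 3).
- On a subgraph-closed class, 2CC has a quasi-polynomial approximation scheme exactly when clique minors in the class have polylogarithmic order (Corollary 1).

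Two of these restrictions are necessary. The lower bounds must allow missing or weighted advice, because of the PTAS for complete signed graphs. Also, Theorem 3 fails with two values, because grids are planar.

### 1.4 Layout of the Paper

Section 2 describes the algorithm, PAF-flip. Section 3 constructs the forests that it uses and proves its guarantee. Section 4 proves the lower bounds.

## 2 The PAF-flip Algorithm

### 2.1 From Spanning Trees to Forests

Regard the constraints as the edges of a multigraph $\Gamma$, and let $T$ be a forest in $\Gamma$ with $a$ rooted trees. An assignment to $V(T)$ is determined by its values at the roots, the edges of $T$ that it violates, and its values at the lower ends of those edges. So at most
$$q^a(1+nq)^b \tag{1}$$
assignments violate at most $b$ edges of $T$, and we can list them. For $q=2$, this amounts to flipping at most $b$ tree edges, the move used by PASTA-flip.

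A given spanning tree may need many flips to reach the optimum. We therefore ask only that the forest separate the graph, with help from a light set of edges.

**Definition 2** *A* splitter *of $\Gamma$ is a forest $T$ together with an edge set $Z$, such that each component of $\Gamma-V(T)-Z$ has at most half the vertices of $\Gamma$.*

Given an estimate $M$ of the weight violated by the optimum, Lemma 3 will produce a short list of splitters, each with a flip budget $b$. The optimum stays within budget on at least one of them.

### 2.2 Pick a Forest and Flip

To permit recursion, we allow a non-negative cost for giving a value to a vertex. Put $\kappa=\lceil6\ln(1+n^2)\rceil$. PAF-flip uses Lemma 3 with $L=\lceil 6\kappa\lceil\log n\rceil/\varepsilon\rceil$.

> If there is one vertex, give it its cheapest value. Otherwise, let $M$ run through $\frac12,1,2,4,\dots$ until it reaches the total edge weight. For each $M$, try each triple $(T,Z,b)$ from Lemma 3, and each assignment to $V(T)$ that violates at most $b$ edges of $T$. Delete $Z$, convert the constraints leaving $V(T)$ into vertex costs, and solve the remaining components recursively. Return the cheapest complete assignment found.

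The algorithm does not need to know $\tau_\varepsilon(G)$.

## 3 PAF-flip is a $(1+\varepsilon)$-approximation

### 3.1 Treewidth and Expanders

An *embedding of depth $t$* of a graph $J$ in $H$ gives each vertex $x$ of $J$ a non-empty connected set $C_x\subseteq V(H)$. Each vertex of $H$ lies in at most $t$ of the sets. For each edge $xy$ of $J$, some edge of $H$ has one end in $C_x$ and the other in $C_y$.

We use four standard facts.

**(F1)** An $N$-vertex graph of treewidth $t$ has a set of at most $t+1$ vertices whose removal leaves two non-adjacent sides, each of size at most $2N/3$. Conversely, if every subgraph can be broken into components of at most half its size by removing at most $t$ vertices, the treewidth is at most $t(1+\log N)$.

**(F2)** An embedding of depth $t$ implies $\operatorname{tw}(J)+1\le t(\operatorname{tw}(H)+1)$. To see this, replace each vertex in each bag by the indices of the sets containing it.

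**(F3)** For an absolute constant $D$ and every $k$, one can construct in polynomial time a $k$-vertex graph $J_k$ of degree at most $D$, in which any two disjoint sets of at least $k/10$ vertices are adjacent. A constant power of an explicit expander [14] will do. By (F1), an induced subgraph on at least $k/2$ vertices, of treewidth $t$, has $k/6-(t+1)<k/10$. Hence $t+1>k/15$.

**(F4)** Suppose $H$ has treewidth $k\ge1$ and at most $n$ vertices. Then there is a non-empty set $A\subseteq V(H)$, and a distribution on $u$–$v$ paths for each $u,v\in A$, with the following property. If $u,v$ are independent and uniform in $A$, each vertex lies on the random path with probability $O(\log n/k)$. The distributions have descriptions of polynomial size. This is the vertex form of the Leighton–Rao theorem [15, 16]; see [10, Section 3].

### 3.2 Finding One Forest

Let $\Gamma$ be a weighted multigraph on $\nu$ vertices whose underlying simple graph is a minor of $G$. Fix $L\ge1$, $M>0$, and numbers $d_e\in[0,1]$ with $\sum_ew_ed_e\le M$. Think of $d$ as a fractional guess at the violated edges.

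For a vertex set $U$, put $\operatorname{vol}(U)=\sum_{v\in U}\sum_{e\ni v}w_ed_e$. The total volume is at most $2M$. We begin with a two-sided form of region growing [15, 17].

**Lemma 1** *Form a non-empty multigraph from $\Gamma$ by deleting vertices and contracting disjoint trees. Give each edge length $d_e/L$, and give the nodes lengths $\ell_v\ge0$ of total at most $\Lambda$, where $\Lambda>0$. In polynomial time we can partition the nodes into $I,Y,O$ so that:*

- *$I\cup Y$ is non-empty, and every node of $Y$ has positive length;*
- *any two nodes of $I$ are joined by a path of length at most 1, counting nodes and edges;*
- *the weight $w(I,O)$ of the edges between $I$ and $O$, and the size of $Y$, satisfy*
$$w(I,O)\le\frac\kappa L\Big(\frac M{n^2}+\min\{\operatorname{vol}(I),\operatorname{vol}(O)\}\Big),\qquad |Y|\le\kappa\Big(\frac\Lambda n+\ell(I\cup Y)\Big). \tag{2}$$

*Proof.* Choose a source node. Let $a_v$ be the distance from the source to $v$, not counting $\ell_v$. For $\rho\in[0,\frac12)$, set
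$$I_\rho=\{v:a_v+\ell_v\le\rho\},\qquad O_\rho=\{v:a_v>\rho\},$$
and let $Y_\rho$ hold the other nodes. The first two properties hold for every $\rho$.

Write $f(\rho)=w(I_\rho,O_\rho)$ and $g(\rho)=|Y_\rho|$. An edge contributes to $f$ on an interval of length at most $d_e/L$. A node contributes to $g$ on an interval of length at most $\ell_v$. Define
$$A(\rho)=\frac M{Ln^2}+\int_0^\rho f,\qquad B(\rho)=\frac M{Ln^2}+\int_\rho^{1/2}f,\qquad C(\rho)=\frac\Lambda n+\int_0^\rho g.$$
Since $\int f\le M/L$ and $\int g\le\Lambda$, each of $f/A$, $f/B$ and $g/C$ has integral at most $\ln(1+n^2)$. Their sum is therefore at most $\kappa$ at some $\rho$.

As $\rho$ increases, $I_\rho$ grows and $O_\rho$ shrinks. So the integrals in the definitions of $A$, $B$ and $C$ are at most $\operatorname{vol}(I_\rho)/L$, $\operatorname{vol}(O_\rho)/L$ and $\ell(I_\rho\cup Y_\rho)$, respectively. This gives (2). There are only $O(n)$ distinct partitions to test. □

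The next lemma is the main step. Like the separator algorithms of [18, 19], it tries to build a minor and obtains a separator when it cannot. We borrow the moving terminal set from treewidth approximation [20], and exponential lengths from online routing [21]. The additional requirement is that the minor have few edges relative to its treewidth. We meet it by absorbing most of each new path into existing branch sets.

**Lemma 2** *There is an absolute constant $C_1\ge1$ with the following property. Let $\delta=1/(C_1L\log^3n)$. In polynomial time we can find a splitter $(T,Z)$ of $\Gamma$ with $w(Z)\le3\kappa M/L$, in which $T$ has $O(\tau_\delta(G)\log n)$ trees, each of total $d$-length $O(\log n)$.*

*Proof.* We describe a procedure with a parameter $k$, which may fail. We run it for $k=1,2,\dots$ and keep the first success.

*The procedure.* We maintain an edge set $Z$ and a partition of the vertices into a discarded set $R$, a working set $W$, and at most $k$ trees called *terminals*. The invariant is that $|W|>\nu/2$ and that $Z$ contains every edge between $R$ and $W$. Initially all vertices are in $W$, and $Z$ is empty.

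A *phase* begins by turning vertices of $W$ into one-vertex terminals until there are $k$ terminals. If $|W|$ drops to $\nu/2$ or below, we output the terminals and $Z$. This is a splitter because $|R|<\nu/2$. In particular, the procedure succeeds for $k=\nu$.

Otherwise, identify the terminals with the vertices of $J_k$, and mark all edges of $J_k$ unrouted. During the phase we keep disjoint trees in $\Gamma-R$, called *cells*, each with an integer *load*. At first the cells are the terminals, with load zero. Vertices of $\Gamma-R$ outside all cells are *free*.

The phase repeats the following step. Contract the cells in $\Gamma-R$, and put
$$\Lambda=\frac k{8\kappa},\qquad \Phi=\sum_S2^{\operatorname{load}(S)},\qquad \ell_S=\frac{\Lambda\,2^{\operatorname{load}(S)}}\Phi,$$
where $S$ ranges over the cells. Free vertices have length zero.

Apply Lemma 1 repeatedly, removing $I\cup Y$ each time. Stop when nothing remains, or when a set $I$ contains more than $\nu/2$ vertices of $W$. Such a set is called the *core* $Q$. The nodes in the sets $Y$ are the *cut cells*. By (2), there are at most $2\kappa\Lambda=k/4$ of them. There are four cases.

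**(a)** *There is no core.* Add to $Z$ the edges between distinct sets $I$. Output $Z$ and the forest of all terminals and cut cells. Every remaining component lies in $R$ or in some $I\cap W$, so this is a splitter.

**(b)** *The core has fewer than $k/2$ terminals.* Let $R'$ consist of the vertices of $\Gamma-R$ outside $Q$ and outside the cut cells. Add the edges between $Q$ and $R'$ to $Z$, add $R'$ to $R$, and replace $W$ by $W\cap Q$. The new terminals are the cut cells and the old terminals in $Q$, so there are fewer than $k$. The invariant holds, and a new phase begins.

**(c)** *The core has at least $k/2$ terminals, and contains both ends of an unrouted edge $xy$ of $J_k$.* Route this edge along a simple $x$–$y$ path of length at most 1 in the contracted graph, as follows. Walk along the path from $x$. Suppose an edge $e$ leads from the current cell $S$ to a free vertex $v$.

- If $S$ is not a terminal, and the edges added to $S$ on this walk, together with $e$, have $d$-length at most 1, add $v$ and $e$ to $S$.
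- Otherwise, start a new cell $\{v\}$ with load zero.

Then increase by one the load of every cell on the walk. Discard the sets from Lemma 1 and repeat the step.

**(d)** *Otherwise,* fail.

A phase has at most $Dk/2+1$ steps. Every phase shrinks $W$, so there are at most $n$ phases, and the running time is polynomial.

*The weight of $Z$.* In case (a), use (2) to charge each application of Lemma 1 to the volume of its set $I$. In case (b), do the same, except that the last application is charged to its set $O$. In case (b) the charged sets are disjoint subsets of $R'$, and are never used again.

Thus all charged sets, over all phases, are disjoint. At most $n^2$ applications are charged, so $w(Z)\le(\kappa/L)(M+2M)$.

*The lengths of the trees.* A routed path has length at most 1, so the existing cells on it have $\sum2^{\operatorname{load}(S)}\le\Phi/\Lambda$. Routing therefore multiplies $\Phi$ by at most $1+1/\Lambda$, and adds 2 for each new cell. There are at most $n$ cells and $Dk/2$ routes, so
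$$\Phi\le2n\exp(Dk/(2\Lambda))=2ne^{4\kappa D}.$$
Every load is thus at most $\lambda=\lceil\log(2ne^{4\kappa D})\rceil=O(\log n)$.

A non-terminal cell gains $d$-length at most 1 for each unit of load, and terminals never grow. Hence every tree has $d$-length at most $\lambda$.

*Failure gives a minor.* We first count the cells in a phase. At most $k\lambda$ are started immediately after a terminal. Each other new cell accounts for its own stretch of the route, of $d$-length more than 1. A route has $d$-length at most $L$. So there are at most $k(1+\lambda+DL)$ cells.

Let $H$ have the cells as its vertices, two being adjacent if they are consecutive on a route. This is a minor of $G$. Its number of edges is at most the total load, so
$$|E(H)|\le\lambda k(1+\lambda+DL).$$

Suppose case (d) occurs. Then an induced subgraph of $J_k$ on at least $k/2$ vertices has all its edges routed. Assign to each of its vertices $x$ the terminal $x$ and the cells on routes starting at $x$. This is an embedding in $H$ of depth at most $\lambda+1$. By (F2) and (F3),
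$$\operatorname{tw}(H)+1>\frac k{15(\lambda+1)}.$$

Choose $C_1$ so that $30\lambda(\lambda+1)(1+\lambda+DL)\le C_1L\log^3n$, and take $k=30(\lambda+1)(\tau_\delta(G)+1)$. Then $\operatorname{tw}(H)\ge k/(30(\lambda+1))$. This exceeds $\tau_\delta(G)$ and is at least $\delta|E(H)|$, contradicting Definition 1.

So the procedure succeeds by this value of $k$. Its output has at most $5k/4$ trees. □

### 3.3 A List of Forests

We now remove the need for a guess $d$, using a round-or-cut argument in the style of [22].

**Lemma 3** *Given $\Gamma$, $M$ and $L$, let $\delta$ be as in Lemma 2. In polynomial time we can list triples $(T,Z,b)$ such that:*

1. *each $(T,Z)$ is a splitter with $w(Z)\le3\kappa M/L$;*
2. *both $b$ and the number of trees in $T$ are $O(\tau_\delta(G)\log^2n)$;*
3. *for every edge set $F$ with $w(F)\le M$, some triple has $|F\cap E(T)|\le b$.*

*Proof.* Let $\Gamma$ have $m$ edges, and start with the polytope
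$$P_1=\Big\{d\in[0,1]^m:\sum_ew_ed_e\le M\Big\}.$$
While $P_i$ is non-empty, find its point $d^i$ of least Euclidean norm by convex quadratic programming [23]. Apply Lemma 2 to $d^i$, obtaining $(T_i,Z_i)$, and list this splitter with $b_i=\lceil d^i(T_i)\rceil$. Form $P_{i+1}$ by adding the inequality $d(T_i)\ge b_i+1$.

If $P_{i+1}$ is non-empty, Cauchy–Schwarz gives $\|d^{i+1}-d^i\|^2\ge1/n$. As $d^i$ has least norm in the convex set $P_i$, which contains $d^{i+1}$,
$$\|d^{i+1}\|^2\ge\|d^i\|^2+\|d^{i+1}-d^i\|^2\ge\|d^i\|^2+1/n.$$
There are therefore at most $mn+1$ rounds.

The indicator vector of $F$ lies in $P_1$, but not in the final, empty, polytope. So it violates an added inequality, which is the third property. The first two follow from Lemma 2. □

### 3.4 Changing the Accuracy

Lemma 3 involves $\tau_\delta$ for a $\delta$ slightly smaller than $\varepsilon$. To compare the two widths, we show that a graph whose treewidth is large for its size contains most of any small sparse graph. This is a simple relative of the embedding theorems in [10, 24]. It will also drive the lower bounds.

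**Lemma 4** *For all $\Delta\ge1$ and $\gamma>0$ there is a $\beta>0$ with the following property. Let $H$ have $N\le n$ vertices and treewidth $k\ge1$. Let $J$ have maximum degree at most $\Delta$ and*
$$j\le\frac{\beta k^2}{N\log^2n}$$
*vertices. Then some induced subgraph of $J$ on at least $(1-\gamma)j$ vertices is a minor of $H$. Given polynomial-size advice depending only on $H$, a randomised polynomial-time algorithm finds such a minor with probability at least $2/3$.*

*Proof.* Take $A$ from (F4), and let $p=O(\log n/k)$ be the probability bound there. Choose independent uniform points of $A$: one point $t_x$ for each vertex $x$ of $J$, and one point $t_{x,e}$ for each edge $e$ at $x$.

Let $B_x$ consist of $t_x$ and random paths from $t_x$ to each $t_{x,e}$. For $e=xy$, let $Q_e$ be a random path from $t_{x,e}$ to $t_{y,e}$.

Any two of these sets are independent, except for the pairs $B_x,Q_e$ with $x\in e$. Call an intersection between any other pair a *conflict*. The probabilities that the sets contain a given vertex sum to at most $2\Delta jp$. So the expected number of conflicting pairs is at most $N(2\Delta jp)^2$, which is at most $\gamma j/4$ for small $\beta$.

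With probability at least $3/4$, there are at most $\gamma j$ conflicting pairs. For each, eliminate one of its sets by deleting a vertex of $J$: delete $x$ for $B_x$, or an end of $e$ for $Q_e$.

The surviving sets $B_x$ are disjoint and connected. Each surviving $Q_{xy}$ contains a subpath from $B_x$ to $B_y$ whose interior avoids all other surviving sets. This gives the minor. The slack between $3/4$ and $2/3$ covers sampling with finitely many random bits. □

From now on, $\varepsilon_0$ is a positive constant no greater than $1/(15D)$. Section 4 imposes one further upper bound on it.

**Lemma 5** *If $0<\delta\le\varepsilon\le\varepsilon_0$, then $\tau_\delta(G)\le(\varepsilon/\delta)\,\tau_\varepsilon(G)\operatorname{polylog}n$.*

*Proof.* Let $H$ attain $k=\tau_\delta(G)$ and have no isolated vertices. It has at most $k/\delta$ edges and $2k/\delta$ vertices. Put $\varepsilon_1=1/(C_1\log^3n)$.

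First suppose that $\varepsilon\le\varepsilon_1$. Set $L=\varepsilon_1/\varepsilon$ and $t=6\kappa(1+\log n)/(\delta L)\ge1$. Apply Lemma 2 to any subgraph of $H$, with unit weights, $d_e=1/t$ and $M=|E(H)|/t$. The width in that lemma is then $\tau_\varepsilon(G)$, and each tree has $O(t\log n)$ vertices.

Removing the forest and one end of each edge of $Z$ leaves components of at most half the size. By (F1),
$$k\le(1+\log n)\Big(O(\tau_\varepsilon(G)\,t\log^2n)+\frac{3\kappa k}{\delta tL}\Big)=O(\tau_\varepsilon(G)\,t\log^3n)+\frac k2.$$
Since $t\le(\varepsilon/\delta)\operatorname{polylog}n$, the claim follows in this case.

Next, apply Lemma 4 to $H$ and $J_j$, with $\gamma=1/2$ and $j=\lfloor\beta\delta k/(2\log^2n)\rfloor$. If $j\ge30$, then (F3) shows that the resulting minor has treewidth at least $j/30$. It has at most $Dj/2$ edges, so $\tau_{\varepsilon_0}(G)\ge j/30$. This inequality is trivial if $j<30$. Hence, for every $\delta$,
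$$\delta\,\tau_\delta(G)\le\tau_{\varepsilon_0}(G)\operatorname{polylog}n. \tag{3}$$

Now suppose that $\varepsilon>\varepsilon_1$. If $\delta\ge\varepsilon_1$, then (3) proves the claim. Otherwise, use the first case to pass from $\delta$ to $\varepsilon_1$, and then apply (3) at $\varepsilon_1$. □

### 3.5 Proof that PAF-flip is a $(1+\varepsilon)$-approximation

**Theorem 1** *For $0<\varepsilon\le\varepsilon_0$, PAF-flip is a deterministic $(1+\varepsilon)$-approximation for instances on any graph $G$, with any number of values. It runs in time $\exp(\tau_\varepsilon(G)\operatorname{polylog}s)$.*

*Proof.* Put $\eta=\varepsilon/\lceil\log n\rceil$. We show by induction that a subproblem with at most $2^i$ vertices is solved within a factor $1+i\eta$. One-vertex subproblems are solved exactly.

Let $c^*$ be optimal for the subproblem, and let $F$ be its set of violated edges. Consider the least $M$ tried with $M\ge w(F)$. Every listed splitter has $w(Z)\le\eta M/2$. If $F$ is empty, then $w(Z)<1$, so $Z$ is empty. Otherwise $M\le2w(F)$. In both cases $w(Z)\le\eta\,\mathrm{cost}^*$.

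By Lemma 3, some trial agrees with $c^*$ on $V(T)$. Once $Z$ is deleted and these values are fixed, the cost is a non-negative constant plus the costs of the components. Each component has at most $2^{i-1}$ vertices. So this trial returns an assignment of cost at most
$$(1+(i-1)\eta)\,\mathrm{cost}^*+w(Z)\le(1+i\eta)\,\mathrm{cost}^*.$$
Taking $i=\lceil\log n\rceil$ gives the approximation factor.

Our choice of $L$ gives $\delta=\Omega(\varepsilon/\log^5n)$ in Lemma 3. By (1), each call makes $s^{O(\tau_\delta(G)\log^2n)}$ recursive calls. The depth is at most $\lceil\log n\rceil$, so the total time is $s^{O(\tau_\delta(G)\log^3n)}$. Lemma 5 completes the proof. □

## 4 Lower Bounds

A statement about a single graph calls for a non-uniform model, as in [11]. Let $\operatorname{Sat}(r)$ be the least size of a Boolean circuit deciding satisfiability of 3-CNF formulas with at most $r$ clauses, and put $\operatorname{Sat}(r)=1$ for $r<2$. By *non-uniform ETH* we mean that $\operatorname{Sat}(r)\ge2^{\Omega(r)}$ for all sufficiently large $r$.

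Theorems 2 and 3 are unconditional bounds in terms of $\operatorname{Sat}$. An algorithm running in time $t$ gives circuits of size polynomial in $t$ and $n$, so they imply the time bounds of Section 1.3.

Write $\operatorname{uncut}(J)$ for the optimal 2CC cost of $J$ with all edges negative. The quasi-linear PCP theorem [25, 26], followed by the linear-size reductions to MaxCut of degree three [27, 28], gives the following.

**(F5)** There is a constant $\gamma_0>0$ and a polynomial-time map that sends a formula with $r$ clauses to a graph $J$ and a number $a$. The graph has maximum degree 3 and $j=O(r\operatorname{polylog}r)$ vertices, and $a\le3j/2$. If the formula is satisfiable, then $\operatorname{uncut}(J)\le a$. Otherwise $\operatorname{uncut}(J)\ge a+\gamma_0j$.

We require $\varepsilon_0<\gamma_0/3$, and use Lemma 4 with $\Delta=3$ and $\gamma=\gamma_0/6$. The induced subgraph $J'$ that it returns has lost at most $\gamma_0j/2$ edges. So the two cases of (F5) give, respectively,
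$$\operatorname{uncut}(J')\le a\qquad\text{and}\qquad\operatorname{uncut}(J')\ge a+\gamma_0j/2. \tag{4}$$

### 4.1 Two Clusters

**Theorem 2** *For every $G$ and $0<\varepsilon\le\varepsilon_0$, a circuit that $(1+\varepsilon_0)$-approximates 2CC on all signed subgraphs of $G$ has size at least*
$$\operatorname{Sat}\big(\varepsilon\,\tau_\varepsilon(G)/\operatorname{polylog}n\big)\big/n^{O(1)}.$$

*Proof.* Let $H$ attain $k=\tau_\varepsilon(G)$, with at most $2k/\varepsilon$ vertices. Hard-wire its minor model in $G$ and the advice for Lemma 4.

Given a formula with at most $\varepsilon k/\operatorname{polylog}n$ clauses, the graph $J$ from (F5) is small enough for Lemma 4. We obtain $J'$ as a minor of $G$. Since $J'$ has maximum degree 3, pruning the branch sets gives a subdivision of $J'$ in $G$.

On the path representing each edge of $J'$, label one edge $-$ and the others $+$. The least cost of this path is 0 when its ends are in different clusters, and 1 otherwise. So this signed subgraph has optimum $\operatorname{uncut}(J')$.

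As $\varepsilon_0a<\gamma_0j/2$, the cost of the circuit's output distinguishes the two cases in (4). The reduction succeeds with probability at least $2/3$. Repeating it polynomially many times and taking a majority lets us fix random bits that work for every formula. □

### 4.2 Four Values

To remove the factor $\varepsilon$ from Theorem 2, we let branch sets overlap. A vertex with four values holds two bits, so it can serve two branch sets. The embedding we need comes from a construction of Chekuri and Chuzhoy [29], which combines two results.

**(F6)** (Strong path-of-sets systems [30].) For an absolute constant $C$, a graph of treewidth $k\ge2$ with $k\ge Cht^C\log^Ck$ contains disjoint sets $S_1,\dots,S_t$, with disjoint $h$-element subsets $A_i,B_i\subseteq S_i$, such that:

- inside $S_i$, there are $h$ vertex-disjoint paths from $A_i$ to $B_i$;
- inside $S_i$, any two disjoint subsets of $A_i$ of equal size are joined by that many vertex-disjoint paths;
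- for $i<t$, there are $h$ paths from $B_i$ to $A_{i+1}$. All these paths, over all $i$, are vertex-disjoint and have interiors outside $\bigcup_iS_i$.

**(F7)** (The cut-matching game [31].) For even $h$, a randomised strategy chooses $O(\log^2h)$ successive bisections of an $h$-element set, and receives a perfect matching across each. Whichever matchings it receives, their union has edge expansion $\Omega(1)$ with positive probability.

**Lemma 6** *Let $H$ have at most $n$ vertices and treewidth $k$, where $k$ exceeds a suitable power of $\log n$. Then some graph $K$, with at most $k$ vertices and treewidth at least $k/\operatorname{polylog}n$, has an embedding of depth 2 in $H$.*

*Proof.* Apply (F6) with $t=\Theta(\log^2n)$ and an even $h\ge k/\operatorname{polylog}n$. Concatenation gives disjoint paths $P_1,\dots,P_h$, each meeting each $A_i$ once.

Play the game of (F7) on these paths. The $i$th bisection splits $A_i$ in half. Join the halves by disjoint paths inside $S_i$, and return the resulting matching. Let $K$ be the union of the matchings. Counted with multiplicity, it has degree at most $t$ and edge expansion $\Omega(1)$. So (F1) gives $\operatorname{tw}(K)=\Omega(h/t)$.

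Assign each matching path to one of its two ends. Let $C_x$ be the union of $P_x$ and the paths assigned to $x$. Each vertex lies on at most one $P_x$ and at most one matching path. The last edge of a matching path from $x$ to $y$ joins $C_x$ to $C_y$. This is the required embedding. □

**Theorem 3** *For every $G$ and $0<\varepsilon\le\varepsilon_0$, a circuit that $(1+\varepsilon)$-approximates all instances on $G$ with four values and weights $n^{O(1)}$ has size at least*
$$\operatorname{Sat}\big(\tau_\varepsilon(G)/\operatorname{polylog}n\big)\big/n^{O(1)}.$$

*Proof.* Put $\varepsilon'=\varepsilon\log^{C_2}n$, for a constant $C_2$ chosen below. If $\varepsilon'>\varepsilon_0$, the result follows from Theorem 2. Indeed, a 2CC constraint can act on the first of two bits and preserve the second.

Otherwise, let $H$ attain $k=\tau_{\varepsilon'}(G)$. By Lemma 5, $k\ge\tau_\varepsilon(G)/\operatorname{polylog}n$. We may assume that $k$ is large enough for Lemma 6, since otherwise the claim is trivial. Hard-wire $H$, the graph $K$ of that lemma, their embeddings, and the advice for $K$ in Lemma 4.

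Lemma 4 applies to $K$ for all $j$ up to some $j_0\ge k/\operatorname{polylog}n$. Given a formula with at most $k/\operatorname{polylog}n$ clauses, form $J$ by (F5). Take disjoint copies, scaling $a$ accordingly, so that $j_0/2\le j\le j_0$. We obtain $J'$ as a minor of $K$, and hence an embedding $(C_x)$ of $J'$ in $H$ of depth 2.

Let the values be $\{0,1\}^2$. Each vertex of $H$ reserves a separate bit for each set $C_x$ that contains it.

A *test* on an edge $uv$ asks that a specified bit of $u$ equal, or differ from, a specified bit of $v$. We implement it by two permutation constraints, each having the weight of the test. Both demand the tested relation. One also demands that the two remaining bits agree, and the other that they differ. A passed test violates exactly one of these constraints, and a failed test violates both.

Place equality tests of weight 3 on the $x$-bits along a spanning tree of each $C_x$. For each edge $xy$ of $J'$, place an inequality test of weight 1 between an $x$-bit and a $y$-bit, on an edge joining $C_x$ to $C_y$. The total weight of the tests is $B\le6|E(H)|+3j/2$. We claim that
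$$\mathrm{cost}^*=B+\operatorname{uncut}(J').$$

Copying an optimal clustering of $J'$ attains this cost. Conversely, take any assignment, and call $x$ *broken* if its bit is not constant on $C_x$. Each broken $x$ fails a test of weight 3, which pays for all its edges in $J'$. Each uncut edge between unbroken vertices fails its own test. This proves the claim.

Transfer the instance from $H$ to $G$, putting identity constraints of weight $2B+1$ on a spanning tree of each branch set. An optimum satisfies all of these, so $\mathrm{cost}^*$ is unchanged.

Finally, $B+a\le6k/\varepsilon'+3j\le(j/\varepsilon')\operatorname{polylog}n$, with an exponent that does not depend on $C_2$. For large $C_2$ we therefore have $\varepsilon(B+a)<\gamma_0j/2$. By (4), the cost of the circuit's output decides satisfiability. We remove the randomness as in Theorem 2. □

### 4.3 Graph Classes

Let $h(G)$ be the order of the largest clique minor of $G$.

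**Corollary 1** *Let $\mathcal G$ be a subgraph-closed class of graphs. If $h(G)$ is bounded by a polynomial in $\log|V(G)|$ on $\mathcal G$, then weighted 2CC on $\mathcal G$ has a quasi-polynomial time approximation scheme. Otherwise, under non-uniform ETH, even unweighted 2CC on $\mathcal G$ has no quasi-polynomial time $(1+\varepsilon_0)$-approximation.*

*Proof.* A minor of $G$ on $N$ vertices has treewidth $O(h(G)^{3/2}\sqrt N)$ [18]. A minor attaining $k=\tau_\varepsilon(G)$ can be taken to have $N\le2k/\varepsilon$. Hence $\tau_\varepsilon(G)=O(h(G)^3/\varepsilon)$, and Theorem 1 gives the first claim.

Conversely, $J_{h(G)}$ is a minor of $G$, so (F3) gives $\tau_{\varepsilon_0}(G)\ge h(G)/30$. Theorem 2 gives the second claim. □

## 5 Conclusions

Reading values off trees and flipping a few of their edges leads to a $(1+\varepsilon)$-approximation on every graph, provided that the trees are chosen to separate. The exponent of the running time is $\tau_\varepsilon(G)$, up to polylogarithmic factors. Under non-uniform ETH, no graph admits an essentially smaller exponent, either for weighted 2CC at fixed small accuracy, or for four-value unique games at any small accuracy. We have made no attempt to optimise the polylogarithmic factors, and do not claim that PAF-flip is practical.

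### 5.1 Further Work

For 2CC with $\varepsilon$ tending rapidly to zero, our exponents differ by a factor of about $1/\varepsilon$. Planar graphs show that closing this gap requires a different parameter. Does $\tau_\varepsilon$ become the right parameter once advice about single vertices, an external field in the Ising model, is allowed? Theorem 1 already permits such advice, so only the lower bound is missing.

Our bounds also do not distinguish polynomial from quasi-polynomial time. Identifying exactly which graph classes admit a PTAS would need a finer analysis.
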